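# Dual-port grid-forming control under arbitrary ac line switching: an exact gain limit for identical converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual-port grid-forming (GFM) converters in the linear model of Subotić and Groß when the ac line susceptances vary arbitrarily in time. Consider $n$ identical converters, any two of which may be connected, with no dc lines and with instantaneous dc voltage control of gain $g$. We prove that they are uniformly stable if and only if their droop gains satisfy $k_\theta/(m_pg)\le 2/n$. No common quadratic Lyapunov function exists for any positive gains. The proof instead uses a sharp inequality for averaging on time-varying graphs. We also give a sufficient condition for heterogeneous hybrid ac/dc systems without machines, in which each dc subgrid has consistent gains and a stabilizing source or load. This condition is asymptotically optimal in $n$ when $m_p$ is uniform in each ac subgrid. Finally, for the identical converters above, the grid strength required by the circle criterion is the best bound that does not depend on $n$.

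## I. Introduction

Grid-forming converters have to remain synchronized while the network around them changes. Lines trip and reclose, and the sensitivity of a power flow to its angle difference moves with voltage magnitudes and loading. For first-order droop control with an ideal dc source, such changes are harmless. The linear angle dynamics are a consensus protocol, which remains stable under arbitrary variation of the line weights [4].

Dual-port GFM control [1], [2] adds a dc voltage term to the droop law, so that one controller forms both the ac and the dc voltage. Subotić and Groß [1] give $N-\mu$ conditions under which every network obtained by deleting a bounded number of nodes and edges is stable. For ac subgrids that contain only converters, their conditions restrict neither the susceptances nor the size of the gains. However, each network is analyzed with constant susceptances, as it is in the later frequency-domain conditions of [3]. This leaves a natural question: for which gains is the system still stable when it switches between these networks?

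The usual tools do not settle this. Passivity ensures synchronization on time-varying undirected graphs [5], but a dual-port converter is not passive from power to angle. The circle criterion [6] needs bounds on the network. Exact absolute stability conditions are available for planar systems [7], which here means two converters. Loss of stability with network size is known for higher-order consensus on fixed graphs [8], whereas in our problem every fixed connected network is stable. We know of no exact condition that covers an arbitrary number of converters.

We prove three results for systems without machines.

1. For converters with equal per unit parameters, instantaneous dc sources, and no dc lines, we give a necessary and sufficient condition on every graph. For identical converters on a complete graph or a star, it reads $k_\theta/(m_pg)\le2/n$.
2. For heterogeneous converters with dc networks and lagged sources, we give a sufficient condition. Each dc subgrid must have consistent gains and a stabilizing source or load.
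3. For identical converters as in the first result, the minimum grid strength given by the circle criterion cannot be lowered uniformly in $n$.

The main tool is the inequality $|Sy-y|^2\le\frac n2(|y|^2-|Sy|^2)$ for the transition matrices $S$ of undirected consensus on $n$ nodes. Inequalities of this form are known for products of projections [9], but we need the best constant. Its proof uses the fact that extremal sequences of pairwise averages need not repeat a pair, an idea that goes back to work on equalizing processes [10], [11].

Sections II and III present the model, Section IV the stability results, and Section V a tuning example. Section VI concludes.

### Notation

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm, and for a signal it is the norm of $L^2[0,\infty)$. The imaginary unit is $\mathrm j$, and $\operatorname{Im}$ acts entrywise. The $l$th unit vector is $e_l$.

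## II. Power system model

### A. Network topology

The nodes are dc/ac converters and dc buses. The ac edges join converters, and the dc edges may join any two nodes. The connected components of these two undirected graphs are the ac and dc subgrids. A converter without dc lines is a dc subgrid by itself. Throughout, $n\ge2$ is the number of converters in the largest ac subgrid.

### B. Time-varying power flow

With angle deviations $\theta$ and dc voltage deviations $v$, the power flows are

$$P_{\rm ac}=L_{\rm ac}(t)\theta,\qquad P_{\rm dc}=L_{\rm dc}v. \tag{1}$$

The dc Laplacian $L_{\rm dc}$ is constant. The ac Laplacian has edge weights $b_{lr}(t)\ge0$. We call these weights an *admissible signal* if they are piecewise continuous and bounded on bounded intervals. There is no common upper bound and no dwell time, and $b_{lr}=0$ represents an open line.

Loads are omitted because they cancel in the difference of two solutions. Such a difference also satisfies (1) for lossless sinusoidal ac flows, provided that both solutions have the same loads and voltage magnitudes and keep their line angles in $[-\pi/2,\pi/2]$. The weights are then the difference quotients of the flows.

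### C. Device models and control

Following [1], we use

$$\begin{aligned}
\dot\theta_l&=-m_{p,l}P_{{\rm ac},l}+k_{\theta,l}v_l,\\
C_l\dot v_l&=-G_lv_l+P_l-P_{{\rm ac},l}-P_{{\rm dc},l},\\
T_{g,l}\dot P_l&=-P_l-k_{g,l}v_l,
\end{aligned}\tag{2}$$

with $m_{p,l},k_{\theta,l},C_l>0$ and $G_l,k_{g,l},T_{g,l}\ge0$. A dc bus has no angle and no ac power. A source is *instantaneous* if $T_{g,l}=0$, in which case it simply adds $k_{g,l}$ to $G_l$. We set $g_l:=G_l+k_{g,l}$.

For $g>0$, the effective droop gains of [1] are $\kappa_p=m_p+k_\theta/g$ and $\kappa_v=m_pg+k_\theta$. Since $\kappa_v=g\kappa_p$, they leave the split between $m_p$ and $k_\theta$ free. Our conditions constrain this split.

## III. Overall power system model

Let $M_p$ and $K_\theta$ be the diagonal gain matrices, and define

$$x:=M_p^{-1/2}\theta,\qquad A(t):=M_p^{1/2}L_{\rm ac}(t)M_p^{1/2}\succeq0 .$$

Let $\Pi$ be the orthogonal projection whose kernel consists of those $x$ for which $\theta$ is constant on each ac subgrid. Then $A=\Pi A\Pi$. If $\zeta$ collects the dc voltages and source states, the state modulo uniform angle shifts is $X:=(\Pi x,\zeta)$.

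**Definition 1 (Stability under switching).** The system is *uniformly stable* if there is a constant $K$ such that $|X(t)|\le K|X(0)|$ for all solutions, all $t\ge0$, and all admissible signals. For $\lambda>0$, it is *$\lambda$-exponentially stable* if there are $K,\alpha>0$ such that $|X(t)|\le Ke^{-\alpha t}|X(0)|$ for all solutions and all admissible signals with $A(t)\succeq\lambda\Pi$.

For one ac subgrid with equal gains $m_p$, the last condition says that the algebraic connectivity of $L_{\rm ac}(t)$ stays at or above $\lambda/m_p$.

Our exact results concern the following class.

**Assumption 1 (Proportional converters).** There is one ac subgrid, there are no dc lines or dc buses, and all sources are instantaneous. The numbers
$$a:=\frac{k_{\theta,l}}{m_{p,l}C_l},\qquad \gamma:=\frac{g_l}{C_l}>0$$
do not depend on $l$.

The last requirement holds when all converters have the same parameters in per unit of their own ratings. Under Assumption 1, put $z:=x-M_p^{1/2}Cv$ with $C=\operatorname{diag}(C_l)$. Then (1) and (2) become

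$$\dot x=-A(t)x+a(x-z),\qquad \dot z=(a+\gamma)(x-z). \tag{3}$$

The pair $(\Pi x,\Pi z)$ satisfies the same equations, and $(I-\Pi)(x-z)$ decays as $e^{-\gamma t}$. It therefore suffices to study (3) with $x$ and $z$ in the range of $\Pi$. The decisive parameter is the ratio of the two contributions to $\kappa_p$,

$$\rho:=\frac a\gamma=\frac{k_\theta}{m_pg}.$$

## IV. Stability analysis

The energy function of [1] contains the susceptances and can increase when they change. No other quadratic function can replace it.

**Example 1 (No common quadratic Lyapunov function).** Let a single line be closed, so that $A=\mu qq^{\mathsf T}$ with $|q|=1$ and $\mu\ge0$. The plane on which $x$ and $z$ are multiples of $q$ is invariant under (3). Suppose that a positive definite form $V_{11}x^2+2V_{12}xz+V_{22}z^2$ on this plane is nonincreasing for every $\mu$. Letting $\mu\to\infty$ gives $x(V_{11}x+V_{12}z)\ge0$ for all $x,z$, so $V_{12}=0$. But then, for $\mu=0$, its derivative at $(1,0)$ is $2aV_{11}>0$.

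We instead compare the system with ordinary droop control on the same time-varying network.

### A. The exchange constant

Let $S(t,s)$, $t\ge s$, be the transition matrix of the droop dynamics $\dot y=-A(t)y$. Let $\mathcal S$ be the closure of the set of these matrices over all admissible signals. Its elements have norm at most one and act as the identity on $\ker\Pi$.

Concatenating signals shows that $\mathcal S$ is closed under products. Reversing them in time shows that it is closed under transposition. Closing one line for a long time shows that $\mathcal S$ contains the orthogonal projection that equalizes the angles at the ends of that line.

**Definition 2 (Exchange constant).** The exchange constant $c$ is the smallest number such that

$$|Sy-y|^2\le c\,\big(|y|^2-|Sy|^2\big)\quad\text{for all }S\in\mathcal S\text{ and all }y. \tag{4}$$

It depends only on the ac graph and the gains $m_{p,l}$. It measures how far droop control can move the angles for a given decrease in their variance. A single projection shows that $c\ge1$.

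For $\rho>0$, define $F_S:=(1+\rho)S-\rho I$. Expanding the square gives

$$|F_Sy|^2=|y|^2-(1+\rho)\big(|y|^2-|Sy|^2-\rho|Sy-y|^2\big). \tag{5}$$

Hence $\|F_S\|\le1$ for all $S\in\mathcal S$ if and only if $\rho c\le1$.

**Proposition 1 (Value of the exchange constant).**

1. If the gains $m_{p,l}$ are equal within each ac subgrid, then $c\le n/2$.
2. Suppose that, in an ac subgrid with $n$ converters, a converter with the largest $m_{p,l}$ is adjacent to all others. Then $c\ge n/2$.
3. For arbitrary gains and graphs, $c\le3n(n-1)$.

See the Appendix for the proof.

### B. Exact stability condition

We first record the effect of a *pulse*. Take a signal on a bounded interval with transition matrix $S$, compress time by a factor $\varepsilon$, and multiply the susceptances by $1/\varepsilon$. In the rescaled time, all other terms of (3) are $O(\varepsilon)$, including those due to any fixed background susceptances. Thus, for every $S\in\mathcal S$, the map

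$$(x,z)\mapsto(Sx,z) \tag{6}$$

is a limit of transition matrices of (3).

**Theorem 1 (Stability under arbitrary switching).** Under Assumption 1, the system is uniformly stable if and only if $\rho c\le1$. Moreover:

1. If $\rho c\le1$ and $\rho<1$, it is $\lambda$-exponentially stable for every $\lambda>0$.
2. If $\rho c>1$, some periodic admissible signal, with all susceptances bounded away from zero, produces an exponentially growing solution.

*Proof.* Put $\xi:=(1+\rho)x-\rho z$. Then (3) reads

$$\dot x=-A(t)x+\gamma(\xi-x),\qquad\dot z=\gamma(\xi-z). \tag{7}$$

Variation of constants gives

$$\begin{aligned}
x(t)&=e^{-\gamma t}S(t,0)x(0)+\int_0^t\gamma e^{-\gamma(t-s)}S(t,s)\xi(s)\,ds,\\
z(t)&=e^{-\gamma t}z(0)+\int_0^t\gamma e^{-\gamma(t-s)}\xi(s)\,ds .
\end{aligned}\tag{8}$$

Substitute these expressions into the definition of $\xi$. With $K_0:=(1+\rho)|x(0)|+\rho|z(0)|$, we obtain

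$$|\xi(t)|\le e^{-\gamma t}K_0+\int_0^t\gamma e^{-\gamma(t-s)}\,|F_{S(t,s)}\xi(s)|\,ds. \tag{9}$$

Suppose that $\rho c\le1$. Then $\|F_{S(t,s)}\|\le1$, and Grönwall's inequality applied to $e^{\gamma t}|\xi(t)|$ gives $|\xi(t)|\le K_0$. By (8), the system is uniformly stable.

If also $\rho<1$ and $A\succeq\lambda\Pi$, then on the range of $\Pi$
$$\|F_{S(t,s)}\|\le\phi(t-s),\qquad \phi(\tau):=\min\{1,\ \rho+(1+\rho)e^{-\lambda\tau}\}.$$
Since $\phi(\tau)<1$ for large $\tau$, there is $\alpha\in(0,\gamma)$ with
$$\phi_\alpha:=\int_0^\infty\gamma e^{-(\gamma-\alpha)\tau}\phi(\tau)\,d\tau<1 .$$
Multiplying (9) by $e^{\alpha t}$ and taking suprema over bounded intervals gives $e^{\alpha t}|\xi(t)|\le K_0/(1-\phi_\alpha)$. Together with (8), this proves the first statement.

Now suppose that $\rho c>1$, and choose $S\in\mathcal S$ with $\|F_S\|>1$. While all lines are open, (7) shows that $\xi$ is constant and $(x,z)\to(\xi,\xi)$. In the limit, a pulse (6) followed by a long pause therefore maps $(y,y)$ to $(F_Sy,F_Sy)$.

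Follow it by a pulse for $S^{\mathsf T}$ and another pause. The result is
$$(y,y)\mapsto(F_S^{\mathsf T}F_Sy,\ F_S^{\mathsf T}F_Sy).$$
This map has the eigenvalue $\|F_S\|^2>1$, with $y$ in the range of $\Pi$. The spectral radius is continuous, so it still exceeds one for sufficiently short pulses and long pauses, and after a small positive constant is added to every susceptance. Repeating this signal periodically proves the second statement and the necessity of $\rho c\le1$. ∎

Pairing a matrix with its transpose is a standard device in the theory of the joint spectral radius; see, e.g., [12]. Combining Theorem 1 with Proposition 1 gives the explicit limit.

**Corollary 1 (Identical converters).** Consider $n$ identical converters under Assumption 1. On every graph, they are uniformly stable if

$$\frac{k_\theta}{m_pg}\le\frac2n,\qquad\text{equivalently}\qquad m_p\ge\frac{n}{n+2}\,\kappa_p. \tag{10}$$

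If some converter is adjacent to all others, (10) is also necessary.

The adjacency condition holds for stars and for the complete graphs that arise from Kron reduction of a connected interior network [13]. The limit does not depend on the dc capacitance.

The instability is caused entirely by switching. For a constant network, each eigenvalue $\mu>0$ of $A$ contributes the Hurwitz polynomial $s^2+(\mu+\gamma)s+\mu(a+\gamma)$ to (3).

### C. Stability of hybrid ac/dc power systems

We now drop Assumption 1 and allow dc networks, lagged sources, and heterogeneous parameters.

**Condition 1 (Consistent and stabilized dc subgrids).** In each dc subgrid, all converters have the same $k_\theta$, and at least one node has $g_l>0$.

The first requirement is the consistency condition of [1]. Without the second, a dc voltage offset can persist while the ac lines are open.

Define the dc admittance matrix
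$$Y(s):=L_{\rm dc}+\operatorname{diag}\Big(C_ls+G_l+\frac{k_{g,l}}{1+T_{g,l}s}\Big).$$
Under Condition 1, its Hermitian part is positive definite for $\operatorname{Re}s\ge0$. The dynamics of $\zeta$ with $P_{\rm ac}=0$ are therefore exponentially stable. Let $Z(s)$ be the converter block of $Y(s)^{-1}$, and set
$$R(s):=M_p^{-1/2}K_\theta Z(s)M_p^{-1/2}.$$
This matrix is stable and strictly proper. Because $K_\theta$ is scalar on each dc subgrid, $R(s)$ is symmetric and $R(0)\succ0$.

**Definition 3 (First-order bound).** Positive numbers $(\rho,\gamma)$ *bound the dc side* if, for all real $\nu\ne0$,

$$\|R(\mathrm j\nu)\|\le\frac{\rho\gamma}{\sqrt{\nu^2+\gamma^2}},\qquad
-\frac{\operatorname{Im}R(\mathrm j\nu)}{\nu}\preceq\frac{\rho\gamma}{\nu^2+\gamma^2}\,I. \tag{11}$$

For each $\gamma$ such a $\rho$ exists, because $R$ is real-rational, stable, and strictly proper. Scaling all gains $k_{\theta,l}$ scales $\rho$ by the same factor. Under Assumption 1 we have $R(s)=\frac{\rho\gamma}{s+\gamma}I$, and (11) holds with equality.

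We need a version of (4) with an input.

**Proposition 2 (Exchange estimate with input).** Let $\dot x=-A(t)x+u$, where $u\in L^2$ and the admissible signal vanishes after a finite time. For $\gamma>0$, define
$$p:=-Ax,\qquad \dot f=-\gamma f+p,\quad f(0)=0,\qquad D:=\int_0^\infty x^{\mathsf T}Ax\,dt .$$
Then, with $\beta:=1+\sqrt{1+c}$,

$$\sqrt\gamma\,\|f\|\le\sqrt{cD}+\frac{\beta}{\sqrt\gamma}\,\|u\|. \tag{12}$$

This is also proved in the Appendix.

**Theorem 2 (Hybrid ac/dc systems).** Suppose that Condition 1 holds and that $(\rho,\gamma)$ bound the dc side with

$$\rho\le\big(1+\sqrt{1+c}\,\big)^{-2}. \tag{13}$$

Then the system (1), (2) is uniformly stable, and it is $\lambda$-exponentially stable for every $\lambda>0$.

*Proof.* We may take $x(0)=\Pi x(0)$. Below, $K_0$ denotes a multiple of $|X(0)|$. The factor may change from line to line, but it does not depend on the signal or on the time $t_1$.

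Fix $t_1>0$ and open all ac lines after $t_1$. This leaves the solution on $[0,t_1]$ unchanged. Using the notation of Proposition 2, and letting transfer matrices act on signals with zero initial state, we have
$$\dot x=p+u,\qquad u=Rp+u_0,$$
where $u_0$ is the exponentially decaying response to $\zeta(0)$.

Let $w(t):=\int_0^tp$, and let $Q(s):=(R(s)-R(0))/s$, which is stable and strictly proper. Integration gives

$$x=\bar x+h+(I+R(0))w+Qp, \tag{14}$$

where $\bar x:=x(0)+\int_0^\infty u_0$ and $h(t):=-\int_t^\infty u_0$.

Insert (14) into $D=-\int x^{\mathsf T}p$. Since $p=\dot f+\gamma f$, integration by parts gives $|\int h^{\mathsf T}p|\le K_0\|f\|$. The Hermitian part of $Q(\mathrm j\nu)$ is $\operatorname{Im}R(\mathrm j\nu)/\nu$, so Parseval's identity and (11) give $-\int p^{\mathsf T}Qp\le\rho\gamma\|f\|^2$. Since $R(0)$ is symmetric and positive definite,

$$D+\tfrac12|w(t_1)|^2\le\rho\gamma\|f\|^2+K_0\big(|w(t_1)|+\|f\|\big). \tag{15}$$

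The first inequality in (11) gives $\|u\|\le\rho\gamma\|f\|+K_0$. Hence (12) yields

$$(1-\beta\rho)\sqrt\gamma\,\|f\|\le\sqrt{cD}+K_0. \tag{16}$$

By (13), we have $\beta\rho<1$ and
$$\frac{\rho c}{(1-\beta\rho)^2}\le\frac{c}{(\beta-1)^2}=\frac c{1+c}.$$
Substituting (16) into (15) therefore gives
$$\frac D{1+c}+\tfrac12|w(t_1)|^2\le K_0\big(\sqrt D+|w(t_1)|\big)+K_0^2 .$$
It follows that $\sqrt D$, $|w(t_1)|$, and $\|f\|$ are at most $K_0$.

Since $t_1$ was arbitrary, the original solution satisfies $\sup_t|w(t)|\le K_0$, $\|f\|\le K_0$, and $\int_0^\infty x^{\mathsf T}Ax\le K_0^2$. Apart from the response to the initial state, $x$ and $\zeta$ are outputs of stable proper systems driven by $w$. This proves uniform stability.

The forced part of $\zeta$ is also the output of a stable proper system driven by $f$, so $\|\zeta\|\le K_0$. If $A\succeq\lambda\Pi$, then $\lambda\|\Pi x\|^2\le K_0^2$ as well. We conclude with Datko's argument [14]. The class of signals is shift invariant, so
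$$t\,|X(t)|^2\le K^2\int_0^t|X(s)|^2ds\le K_\lambda|X(0)|^2$$
for a constant $K_\lambda$. Thus $|X|$ is at least halved over every interval of length $4K_\lambda$. ∎

**Corollary 2 (Condition on device parameters).** Suppose that Condition 1 holds, that all sources are instantaneous, that $g_r>0$ at every node, and that $m_p$ is uniform in each ac subgrid. Then the conclusions of Theorem 2 hold for all ac and dc topologies and all dc conductances if

$$\max_l\frac{k_{\theta,l}}{m_{p,l}C_l}\;\max_r\frac{C_r}{g_r}\le\Big(1+\sqrt{1+n/2}\Big)^{-2}, \tag{17}$$

where $l$ ranges over the converters and $r$ over all nodes.

*Proof.* Let $a$ be the first maximum and let $\gamma:=\min_rg_r/C_r$. We can write $R(s)=B^{\mathsf T}(sI+\Gamma)^{-1}B$ with
$$\Gamma=C^{-1/2}\big(\operatorname{diag}(g_r)+L_{\rm dc}\big)C^{-1/2}\succeq\gamma I .$$
The column of $B$ for converter $l$ is $\sqrt{k_{\theta,l}/(m_{p,l}C_l)}\,e_l$, so $\|B\|^2=a$. Diagonalizing $\Gamma$ gives (11) with $\rho=a/\gamma$. Finally, $c\le n/2$ by Proposition 1. ∎

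The right-hand side of (17) equals $\frac2n(1-O(n^{-1/2}))$. By Corollary 1, it cannot be replaced by any number larger than $2/n$.

### D. Conditions independent of the network size

A sufficiently strong grid removes the dependence on $n$. The first statement below is an instance of the circle criterion. The second shows that its threshold is exact for large networks. It uses the fact that many small averaging steps can approximate a rearrangement, as observed in plasma physics in [15].

**Theorem 3 (Grid strength threshold).** Let Assumption 1 hold.

1. If $\lambda>a$, the system is $\lambda$-exponentially stable for every $n$.
2. Fix $a$, $\gamma$, and $\lambda\in(0,a)$. For all sufficiently large $n$, a complete graph of $n$ identical converters has a periodic admissible signal with $A(t)\succeq\lambda\Pi$ and an exponentially growing solution.

*Proof.* On the range of $\Pi$, equation (3) gives
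$$\frac{d}{dt}\,\frac12\Big(|x|^2+\frac a{a+\gamma}|z|^2\Big)\le-(\lambda-a)|x|^2-a|z|^2 .$$
This proves the first statement.

For the second, index the converters by $l\in\mathbb Z/n\mathbb Z$, and let $q_\varphi$ have entries $\cos(2\pi l/n-\varphi)$. Let $S_r\in\mathcal S$ average every pair $\{l,r-l\}$. Then
$$S_rq_\varphi=\cos(\varphi-\pi r/n)\,q_{\pi r/n}.$$
Consequently $S:=S_n\cdots S_1$ satisfies $Sq_0=-\sigma_nq_0$, where $\sigma_n:=\cos^n(\pi/n)\to1$.

Use uniform background susceptances with $A=\lambda\Pi$. Apply the pulse (6), then wait for a time $\tau$. On the plane where $x$ and $z$ are multiples of $q_0$, the limiting period map is
$$\exp\left(\tau\begin{bmatrix}a-\lambda&-a\\a+\gamma&-(a+\gamma)\end{bmatrix}\right)\begin{bmatrix}-\sigma_n&0\\0&1\end{bmatrix}.$$
With $\sigma_n$ replaced by $1$, this matrix has the eigenvalue $-1-\tau(a-\lambda)+O(\tau^2)$. Fix $\tau>0$ such that its modulus exceeds one. By continuity, the spectral radius exceeds one for all large $n$, and then also for sufficiently short pulses of finite strength. ∎

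For identical converters, the threshold on the algebraic connectivity is $k_\theta/(m_p^2C)$. It does not depend on $g$, so no finite dc voltage control gain lowers it for all network sizes.

### E. Illustrative examples

*1) Three identical converters.* Start from $y=(3,1,0)$. Equalize converter 1 with converter 2, and then with converter 3. This gives $Sy=(1,2,1)$. As the dc voltages recover, each angle moves a further fraction $\rho$ of its displacement, to
$$F_Sy=(1-2\rho,\ 2+\rho,\ 1+\rho).$$
The squared norm $6+2\rho+6\rho^2$ exceeds $|y|^2=10$ exactly when $\rho>2/3$.

*2) A sparse radial network.* Take a path of $r$ identical converters and attach a further path of $r$ such converters to each of them. This tree has $n=r(r+1)$ nodes and degree at most three. Equalizing the central path together with one branch is an element of $\mathcal S$. On vectors that are constant on each path, it acts as a pairwise average in a star of $r+1$ equal groups. Hence $c\ge(r+1)/2>\sqrt n/2$, and uniform stability requires $\rho<2/\sqrt n$. Bounded degree alone does not remove the dependence on size.

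## V. Case study

Consider identical converters under Assumption 1 on a complete graph. Let $g=10$, $m_p=0.04$, and $k_\theta=0.1$ in per unit, and let $C=0.1$ s. Then $\kappa_p=5\%$, $\kappa_v=0.5$, and $\rho=1/4$.

Every constant connected network of these converters is stable. By Corollary 1, they are uniformly stable under switching exactly when $n\le8$. For those sizes, Theorem 1 gives exponential stability under any positive lower bound on the algebraic connectivity. The first statement of Theorem 3 would require an algebraic connectivity above $625$ p.u.

For $n=50$, the same effective droop gains can be retained by choosing $k_\theta\le1/52$ and $m_p=0.05-k_\theta/10$, which satisfies (10). If the converters are also joined by an arbitrary dc network, Corollary 2 certifies $k_\theta\le0.013$ with the same formula for $m_p$.

## VI. Conclusion and outlook

In the linear model, $n$ identical dual-port converters with instantaneous sources and no dc lines tolerate all switching among them exactly when $k_\theta/(m_pg)\le2/n$. A sufficient condition with the same leading constant holds for the hybrid ac/dc systems of Corollary 2.

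The destabilizing signals use strong, short pulses, for which line dynamics and current limits would matter in practice. They show that no network-independent certificate for this model can improve on (10). They do not show that an ordinary reclosing sequence is unstable. Bounded switching rates and synchronous machines are not treated here. For unequal gains $m_{p,l}$ on a complete graph, we have only proved $n/2\le c\le3n(n-1)$, and it remains open whether $c=O(n)$.

## Appendix

*Proof of Proposition 1.* The matrices in $\mathcal S$ are block diagonal over the ac subgrids, so we consider one subgrid with $n$ converters.

**1)** Let $\tau_{lr}$ be the permutation matrix that exchanges $l$ and $r$, and let $E_{lr}:=(I+\tau_{lr})/2$. A *word* is a finite, possibly empty, product of such matrices, with all pairs allowed.

For equal gains, $A=2m_p\sum b_{lr}(I-E_{lr})$. For small $\delta>0$, the matrix $I-\delta A$ is thus a convex combination of $I$ and the $E_{lr}$. By Euler approximation, $\mathcal S$ lies in the closed convex hull of the words. By (5), inequality (4) with constant $n/2$ is equivalent to $\|(n+2)S-2I\|\le n$, which is a closed convex condition on $S$. It suffices to check it for words.

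Suppose that a word contains a segment $EWE$, where $E=(I+\tau)/2$ is a repeated factor. Since $E\tau=E$,
$$EWE=\tfrac12EW+\tfrac12E\,(\tau W\tau).$$
The matrix $\tau W\tau$ is a word of the same length as $W$, with two labels exchanged. A word with a repeated pair is therefore the mean of two shorter words. By induction, we need only consider words in which no pair is repeated.

Apply such a word $S$ to $y$. The factor $E_{lr}$ changes the current vector by $s_{lr}(e_l-e_r)$ for some scalar $s_{lr}$. Each factor is an orthogonal projection, so
$$|y|^2-|Sy|^2=2\sum s_{lr}^2 .$$
Each pair occurs at most once, and the incidence matrix of the complete graph has squared norm $n$. Hence
$$|Sy-y|^2=\Big|\sum s_{lr}(e_l-e_r)\Big|^2\le n\sum s_{lr}^2=\frac n2\big(|y|^2-|Sy|^2\big).$$

**2)** Let converter 1 have the largest gain and be adjacent to all others. Equalize it with $r=2,\dots,n$ in turn. Choose the initial angles recursively so that $\theta_1-\theta_r=m_{p,1}+m_{p,r}$ just before step $r$. That step lowers $\theta_1$ by $m_{p,1}$ and raises $\theta_r$ by $m_{p,r}$. With $\mu:=\sum_{r\ge2}m_{p,r}/m_{p,1}\le n-1$, we obtain
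$$\frac{|Sy-y|^2}{|y|^2-|Sy|^2}=\frac{(n-1)^2+\mu}{n-1+\mu}\ge\frac n2 .$$

**3)** Let $\dot\theta=-M_pL_{\rm ac}(t)\theta$ on $[0,t_1]$, and define
$$U_t(\eta):=\sum_l\frac{\max\{\theta_l(t)-\eta,\,0\}}{m_{p,l}} .$$
For every smooth convex $\psi$,
$$\frac d{dt}\sum_l\frac{\psi(\theta_l)}{m_{p,l}}=-\sum_{\{l,r\}}b_{lr}\big(\psi'(\theta_l)-\psi'(\theta_r)\big)(\theta_l-\theta_r)\le0 .$$
By approximation, $U_t(\eta)$ is nonincreasing in $t$, and the angles remain between their initial extremes. Since $\sum_l\theta_l/m_{p,l}$ is conserved,
$$\Delta:=\sum_l\frac{\theta_l(0)^2-\theta_l(t_1)^2}{m_{p,l}}=2\int_{\mathbb R}(U_0-U_{t_1})\,d\eta .$$

Fix $l$. The initial angles divide the interval between $\theta_l(0)$ and $\theta_l(t_1)$ into at most $n-1$ pieces, and $U_0$ is affine on each piece $[\eta_-,\eta_+]$. For $\eta$ inside a piece, choose $t$ with $\theta_l(t)=\eta$. On that piece, $U_0-U_t$ is nonnegative and concave, and its slope drops by at least $1/m_{p,l}$ at $\eta$. Therefore
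$$(U_0-U_{t_1})(\eta)\ge(U_0-U_t)(\eta)\ge\frac{(\eta-\eta_-)(\eta_+-\eta)}{m_{p,l}(\eta_+-\eta_-)} .$$
Integrating over the pieces and using the Cauchy–Schwarz inequality gives
$$\Delta\ge\frac1{3m_{p,l}}\sum(\eta_+-\eta_-)^2\ge\frac{(\theta_l(t_1)-\theta_l(0))^2}{3(n-1)\,m_{p,l}} .$$
Summing over $l$ proves (4) with constant $3n(n-1)$. ∎

*Proof of Proposition 2.* For an interval $J=[t_0,t_1]$, write
$$D_J(x):=\int_Jx^{\mathsf T}Ax,\qquad N_J:=\int_J|u| .$$
On $J$, split $x=y+\tilde y$, where $y(t):=S(t,t_0)x(t_0)$. Then $|\tilde y(t)|\le\int_{t_0}^t|u|$, and so
$$|\tilde y(t_1)|^2+2D_J(\tilde y)=2\int_J\tilde y^{\mathsf T}u\le N_J^2 .$$
By (4), $|y(t_1)-y(t_0)|^2\le2cD_J(y)$. Moreover, $\sqrt{D_J}$ is a seminorm, and
$$\int_Jp=y(t_1)-y(t_0)+\tilde y(t_1)-\int_Ju .$$
The triangle and Cauchy–Schwarz inequalities now give

$$\Big|\int_Jp\Big|\le\sqrt{2cD_J(x)}+\sqrt{2cD_J(\tilde y)}+|\tilde y(t_1)|+N_J\le\sqrt{2cD_J(x)}+\beta N_J. \tag{18}$$

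Partition $[0,\infty)$ into intervals $J$ at the points of a Poisson process of rate $\gamma$. Two times $s$ and $t$ lie in the same interval with probability $e^{-\gamma|t-s|}$. Hence
$$\mathbb E\sum_J\Big|\int_Jp\Big|^2=\iint e^{-\gamma|t-s|}p(t)^{\mathsf T}p(s)\,ds\,dt=2\int p^{\mathsf T}f=2\gamma\|f\|^2 .$$
Young's convolution inequality similarly gives
$$\mathbb E\sum_JN_J^2=\iint e^{-\gamma|t-s|}|u(t)||u(s)|\,ds\,dt\le\frac2\gamma\|u\|^2 .$$
Finally, $\sum_JD_J(x)=D$. Applying Minkowski's inequality to (18) yields
$$\sqrt{2\gamma}\,\|f\|\le\sqrt{2cD}+\beta\sqrt{2/\gamma}\,\|u\|,$$
which is (12). ∎
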